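# DUET: Two contrarian null fits replace the holdout set

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrarian randomization test (CONTRA) fits one model to real data and one to null data, discards both training losses, and tests on a holdout set. We ask whether training losses alone can support a valid test. Ranking the real loss among $M$ null losses cannot give a p-value below $1/(M+1)$. We show that for empirical risk minimizers, two null fits give finite-sample valid p-values of arbitrarily small size. Each null model is trained on an equal mixture of real and null covariate values, and each receives the values that the other does not. The resulting test, DUET, needs no holdout set, no bound on the loss, and no bound on the complexity of the model class. It rests on a sharp inequality: for symmetric subsets of the hypercube, the best exponent in Talagrand's convex distance inequality doubles. No finite number of independent null fits attains the same calibration. In a linear benchmark, DUET matches the p-value exponent of the best single-split holdout score, and exceeds it when signal strength varies across directions.

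## 1 INTRODUCTION

Controlled variable selection decides, for each of $d$ covariates, between

$$\mathcal H_0:\mathbf x_j\perp \mathbf y\mid \mathbf x_{-j}\quad\text{and}\quad \mathcal H_1:\mathbf x_j\not\perp \mathbf y\mid \mathbf x_{-j},$$

while limiting the false discovery rate (FDR). The conditional randomization test (CRT) of Candès et al. (2018) can use the training loss of any model as its statistic. It redraws the $j$th column $M$ times, refits on each copy, and ranks the real loss among the null losses. Rejection at level $\alpha$ therefore needs at least $1/\alpha-1$ refits, and multiple testing makes $\alpha$ small.

The holdout randomization test (HRT) avoids refitting by reserving part of the data for evaluation (Tansey et al., 2022). CONTRA (Sudarshan et al., 2021) lies between these designs. It fits $\hat q_{\text{model}}$ to the real training data, fits a single $\hat q_{\text{null}}$ to a null copy, and evaluates their equal mixture on the holdout set.

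CONTRA thus pays for one measurement of how much the learner overfits a useless column, but does not use it for calibration. We ask whether such a measurement can replace the holdout set. A satisfactory answer has three parts. (1) The test should be valid in finite samples, although every model is scored on its own training data. (2) The number of fits should not depend on $\alpha$. (3) It should not lose more evidence than splitting does.

**Related Work.** Exact tests with few fits usually hide the tested values from the expensive fit. They do so by splitting, by distillation (Liu et al., 2022), by fitting without the treatment labels (Zheng and Zhang, 2026), or by revealing the data sequentially (Shaer et al., 2023). A recent analysis of fits that have seen the tested values and are then frozen obtains asymptotic validity only (arXiv:2612.20424).

Measuring overfitting by a refit on random signs goes back to Rademacher penalties (Koltchinskii, 2001), and also underlies wild refitting (Wainwright, 2025). Those methods bound prediction risk. Using the convex distance to control suprema with a data-dependent variance is also standard (Talagrand, 1995; Panchenko, 2003). The known constants, however, lose a factor of two, which is too much for requirement (3).

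In Gaussian space, symmetry recovers this factor through the Blaschke–Santaló inequality (Lehec, 2008; Fathi, 2018). We prove a hypercube counterpart, which to our knowledge is new. Its proof combines the sequential coupling of Marton (1996) with the time-reversal idea that Courtade et al. (2024) introduced for the Gaussian case.

**Our contribution.** DUET moves CONTRA's equal mixture from the models to the training data. (1) We prove that two null fits give valid p-values and e-values, simultaneously for all models in a class, and that the test has asymptotic power 1. (2) We prove the symmetric convex distance inequality behind this guarantee. (3) We show that its constant is optimal, and that $M$ independent null fits lose a factor $M/(M+1)$. (4) We compare DUET with every single-split holdout score in a linear benchmark.

## 2 BACKGROUND

Fix $j$, and write $x=\mathbf x_j$ and $z=\mathbf x_{-j}$. The rows $(x_i,y_i,z_i)$, $i\le n$, are iid from $q$, and $\mathbf X=(x_1,\dots,x_n)$ is the tested column. As in the finite-sample guarantees for the HRT and CONTRA, $q(x\mid z)$ is known. We write $t_+=\max(t,0)$.

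**Null partners.** Each $x_i$ receives a partner $\widetilde x_i$, generated from $(x_i,z_i)$ and fresh randomness, such that

$$(x_i,\widetilde x_i,z_i)\overset d=(\widetilde x_i,x_i,z_i).\tag{1}$$

An *independent partner* is a new draw from $q(x\mid z_i)$, as in CONTRA, and is always available. If $q(x\mid z)$ is symmetric about $c(z)$, the *reflected partner* $2c(z_i)-x_i$ also satisfies eq. (1).

**Training losses.** Let $\mathcal F$ be a class of models $f(y\mid x,z)$, with a penalty $R$. The loss of $f$ on a column $\mathbf U$ is

$$\mathcal L(f,\mathbf U)=-\sum_{i=1}^n\log f(y_i\mid u_i,z_i)+R(f).$$

We assume that losses and their infima over $\mathcal F$ are finite, and that suprema and infima over $\mathcal F$ are measurable. The class and penalty may depend on the $y_i$, the $z_i$, and the *unordered* pairs $\{x_i,\widetilde x_i\}$.

**Convex distance.** Let $P$ be the uniform law on $\{\pm1\}^n$. For a nonempty set $A$, define

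$$D(\sigma,A)^2=\min_{\rho}\sum_{i=1}^n\rho(v_i\ne\sigma_i)^2,$$

where $\rho$ ranges over laws of a point $v\in A$. Talagrand (1995, Section 4.3) proves that for all $M\ge1$,

$$P(A)^M\;\mathbb E_P\exp\Big(\frac{M}{M+1}D(\sigma,A)^2\Big)\le1.\tag{2}$$

We use eq. (2) only for comparison.

## 3 CONTRARIAN NULL FITS

Beating one null loss is a single bit of evidence. More evidence lies in how much of the real column must change before the advantage disappears. The columns that fit no better than a random null column rarely form a small set, and a random point is rarely far from a set that is not small. The fitted model certifies a lower bound on this distance without further training.

**Building the test.** Toss a fair coin $\kappa_i\in\{\pm1\}$ for each row, and form two columns:

$$(u_i^+,u_i^-)=\begin{cases}(x_i,\widetilde x_i)&\text{if }\kappa_i=+1,\\(\widetilde x_i,x_i)&\text{if }\kappa_i=-1.\end{cases}$$

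Fit a null model to each column, and keep the smaller training loss:

$$\mathcal L_{\text{null}}=\min\Big\{\inf_{f\in\mathcal F}\mathcal L(f,\mathbf U^+),\ \inf_{f\in\mathcal F}\mathcal L(f,\mathbf U^-)\Big\}.$$

With independent partners, the law of $y$ given $u^\pm=u$ and $z$ is $\frac12\{q(y\mid u,z)+q(y\mid z)\}$. Both null models therefore target the population version of CONTRA's mixture.

For any $f\in\mathcal F$, define its advantage, its row-wise swap costs, and its sensitivity:

$$\Delta(f)=\mathcal L_{\text{null}}-\mathcal L(f,\mathbf X),\qquad \delta_i(f)=\log\frac{f(y_i\mid x_i,z_i)}{f(y_i\mid\widetilde x_i,z_i)},\qquad V(f)=\sum_{i=1}^n\delta_i(f)_+^2 .$$

If $\Delta(f)>0$ then $V(f)>0$, and we set $S(f)=\Delta(f)^2/V(f)$. Otherwise we set $S(f)=0$. The DUET statistic and p-value are

$$S=\sup_{f\in\mathcal F}S(f),\qquad p=(1+S)e^{-S}.\tag{3}$$

Any lower bound on $S$ may be used in eq. (3). One choice is $S(\hat q_{\text{model}})$, where $\hat q_{\text{model}}$ is fit to all the real data. One may also shrink this model within $\mathcal F$, choosing the amount after seeing all the fits.

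### 3.1 DUET is valid and has power 1

**Proposition 1.** *Under $\mathcal H_0$ and eq. (1), for every $n$, $\mathcal F$ and $R$:*

*(a) $\mathbb P(S\ge s)\le(1+s)e^{-s}$ for all $s\ge0$. Hence $\mathbb P(p\le\alpha)\le\alpha$.*

*(b) For every fixed $\lambda>0$,*

$$\mathbb E\sup_{f\in\mathcal F}\exp\Big(\lambda\Delta(f)-\frac{\lambda^2}{4}V(f)\Big)\le1.$$

Part (a) says that $2S$ is stochastically no larger than a $\chi^2_4$ variable, however many parameters the class has. The p-values control the FDR through the procedure of Benjamini and Yekutieli (2001). The e-values in part (b) do so through e-BH (Wang and Ramdas, 2022). Both allow arbitrary dependence between covariates.

The proof, in appendix A.1, conditions on the pairs. The real column and $\mathbf U^+$ then become independent uniform points of a hypercube, and $\mathbf U^-$ is the antipode of $\mathbf U^+$. The statistic $S$ is a lower bound on the squared convex distance from the real column to a symmetric set.

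**Proposition 2.** *Use independent partners and $R=0$, and let $y$ take finitely many values. Let $\mathcal F$ be a fixed class containing $q(y\mid x,z)$. Suppose that, under the law of $(u^+,y,z)$, the class $\{\log f\}$ obeys the uniform strong law of large numbers and has a square-integrable envelope. If $\hat q_{\text{model}}$ minimizes $\mathcal L(\cdot,\mathbf X)$, then under $\mathcal H_1$,*

$$\liminf_{n\to\infty}S(\hat q_{\text{model}})/n>0\quad\text{almost surely}.$$

So the p-value of an important covariate decays exponentially, with the number of null fits held at two. Appendix A.2 shows that the advantage per row is asymptotically at least half the conditional mutual information.

### 3.2 Contrary fits outperform independent fits

Using both $\mathbf U^+$ and $\mathbf U^-$ makes the relevant set symmetric. The following inequality turns that symmetry into a better constant.

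**Proposition 3.** *Let $\psi:\{\pm1\}^n\to\mathbb R\cup\{+\infty\}$ be even and not identically $+\infty$. Define*

$$\Gamma\psi(\sigma)=\inf_\rho\Big\{\mathbb E_{v\sim\rho}\psi(v)+\sum_{i=1}^n\rho(v_i\ne\sigma_i)^2\Big\},$$

*where $\rho$ ranges over laws on $\{\pm1\}^n$. Then $\mathbb E_Pe^{\Gamma\psi}\cdot\mathbb E_Pe^{-\psi}\le1$. In particular, every nonempty set with $A=-A$ satisfies*

$$P(A)\;\mathbb E_P\exp\big(D(\sigma,A)^2\big)\le1.\tag{4}$$

Eq. (4) combines the power of $P(A)$ that eq. (2) has at $M=1$ with the exponent that it reaches only as $M\to\infty$. To prove it, we generate two sign vectors from the same random numbers, one from left to right and the other from right to left. At each coordinate their conditional biases are independent, and symmetry cancels the cross term between them. Appendix A.3 gives the details.

**Proposition 4.** *There are a null distribution and a model class for which, as $s\to\infty$:*

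*(a) DUET satisfies $\lim_n\mathbb P(S\ge s)\ge e^{-(1+o(1))s}$.*

*(b) If $\mathcal L_{\text{null}}$ is instead the smallest loss over $M$ columns made with independent coins, then $\lim_n\mathbb P(S\ge s)\ge e^{-(1+o(1))sM/(M+1)}$.*

By part (a), the exponents in prop. 1(a) and eq. (4) cannot be increased. By part (b), no finite number of independent null fits makes eq. (3) valid. The proof is in appendix A.4.

**Computation.** DUET needs two null fits per covariate, and one real fit that can be shared. With reflected partners, suppose that the class and penalty are invariant under the reflection. Then the two null losses coincide, and **one null fit suffices**, as in CONTRA.

The real fit need not be optimal. The null losses must be true infima or certified lower bounds, such as dual values of a convex problem. This covers the $L_1$-penalized logistic regression in CONTRA's genetic study. It also covers convex refits on features that a black box has learned from the unordered pairs.

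Some such requirement is necessary. A learner that tosses a coin to decide whether to memorize its data will, with probability $1/8$, memorize only the real column. Its apparent statistic can then be of order $n$ under the null.

## 4 COMPARISON WITH HOLDOUT TESTS

We compare the tests analytically, in a model where $x$ interacts with $k$ features of the other covariates.

**Benchmark.** Let $\phi(z)\in\mathbb R^k$ be bounded, with $\mathbb E\phi\phi^\top=I$. Let $x$ be independent of $z$ and symmetric about zero, with variance 1 and finite fourth moment. Set

$$y=n^{-1/2}\,x\,\langle\theta,\phi(z)\rangle+\xi,\qquad\xi\sim\mathcal N(0,1),$$

with independent noise $\xi$. The coordinates of $\theta$ are drawn once, independently, as $\theta_l\sim\mathcal N(0,\tau_l)$, where $0<\tau_l\le\bar\tau$ for a fixed $\bar\tau$. Put $g_l=\sqrt{1+\tau_l}-1$.

DUET uses reflected partners and the models $f_\beta$ obtained by replacing $\theta$ with $\beta\in\mathbb R^k$. Its penalty is

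$$R(\beta)=\frac12\sum_l\Big(\frac{\max_{l'} g_{l'}}{g_l}-1\Big)\beta_l^2 .$$

One null fit suffices here. If the $\tau_l$ are equal, then $R=0$ and their value need not be known.

**Baselines.** A holdout test trains on a fraction $\pi\in(0,1)$ of the rows. We let it choose a unit vector $e$ from those rows by any method, with full knowledge of the $\tau_l$. Its score is

$$Z_\pi=\frac1{\sqrt{n_{\text{test}}}}\sum_{i\in\text{test}}x_iy_i\langle e,\phi(z_i)\rangle .$$

This is the standardized first-order term of the holdout log-likelihood. For the HRT, $e$ is proportional to $\hat\beta_{\text{model}}$. For CONTRA, it is proportional to $\hat\beta_{\text{model}}+\hat\beta_{\text{null}}$. Up to logarithmic terms, $-2\log p$ is $(Z_\pi)_+^2$ for the normal p-value of this score, and $2S$ for DUET.

**Proposition 5.** *As $n\to\infty$ and then $k\to\infty$,*

$$2S\ge\sum_{l=1}^kg_l^2-O_P(\sqrt k),\qquad (Z_\pi)_+^2\le\sum_{l=1}^k\frac{\pi(1-\pi)\tau_l^2}{1+\pi\tau_l}+O_P(\sqrt k).$$

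*The first sum exceeds the second by*

$$\sum_{l=1}^k\frac{\big(1+\pi\tau_l-\sqrt{1+\tau_l}\big)^2}{1+\pi\tau_l}\ \ge\ 0.\tag{5}$$

The proof is in appendix A.5.

**Results.** The $l$th term of eq. (5) vanishes only at $\pi=1/(1+\sqrt{1+\tau_l})$. So DUET does as well as if each direction had its own optimal split. If two distinct values of $\tau_l$ each occupy a fixed fraction of the directions, DUET exceeds every single split by an amount of order $k$.

| | $\tau=0.21$ | $\tau=3$ | $\tau=99$ |
|---|---|---|---|
| DUET | 0.0100 | 1.00 | 81.0 |
| Holdout, $\pi=0.25$ | 0.0079 | 0.96 | 71.4 |
| Holdout, $\pi=0.7$ | 0.0081 | 0.61 | 29.3 |

Table 1: Contribution of one direction to the two sums in prop. 5. Larger is better.

Against the 70/30 split in CONTRA's simulations, the ratio of the two sums tends to $10/3$ as signals grow. Against the best split it is at most $4/3$, because $\pi=1/4$ always retains three quarters of $g_l^2$.

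## 5 DISCUSSION

Null models can do more than temper a holdout statistic. Two of them, trained on contrary halves of a real–null mixture, calibrate the training loss of an entire model class at every significance level.

The result has limits. It assumes a correct sampler, so it does not address the misspecification that motivated CONTRA. Reflected partners cannot detect effects that are even about the center of reflection. Prop. 5 concerns exponents and single splits, and makes no claim about sparse signals or tests that retrain repeatedly.

At moderate levels, the polynomial slack in eq. (3) can offset the gain. At $\alpha=10^{-4}$, DUET needs $\sqrt{2S}\ge4.85$, while a normal score needs $3.72$. We do not know whether the factor $1+S$ can be removed.

## A PROOFS

### A.1 Proof of prop. 1

We use prop. 3, which is proved independently in appendix A.3.

*Reduction to the hypercube.* Draw auxiliary fair signs $\sigma_i$. Label each pair by $a_i^{\sigma_i}=x_i$ and $a_i^{-\sigma_i}=\widetilde x_i$. Under $\mathcal H_0$, given all $(y_i,z_i)$, the pairs are independent and each is exchangeable. Hence $\sigma$ is uniform given $(a_i^+,a_i^-,y_i,z_i)_{i\le n}$. Condition on these variables, which fixes $\mathcal F$ and $R$.

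Write $\mathbf a^v=(a_i^{v_i})_{i\le n}$ and $\eta_i=\sigma_i\kappa_i$. Then $\sigma$ and $\eta$ are independent and uniform, $\mathbf X=\mathbf a^\sigma$, and $\mathbf U^\pm=\mathbf a^{\pm\eta}$. The function

$$F(v)=\min\Big\{\inf_f\mathcal L(f,\mathbf a^v),\ \inf_f\mathcal L(f,\mathbf a^{-v})\Big\}$$

is even, and $\mathcal L_{\text{null}}=F(\eta)$. For every $f$ and $v$,

$$F(v)\le\mathcal L(f,\mathbf a^v)\le\mathcal L(f,\mathbf X)+\sum_i\delta_i(f)_+\mathbb 1\{v_i\ne\sigma_i\}.\tag{6}$$

*Part (a).* The set $A=\{v:F(v)\ge F(\eta)\}$ is symmetric, contains $\eta$, and does not depend on $\sigma$. Average eq. (6) over any law $\rho$ on $A$, and apply Cauchy–Schwarz:

$$\Delta(f)\le\sum_i\delta_i(f)_+\,\rho(v_i\ne\sigma_i)\le\sqrt{V(f)}\,\Big(\sum_i\rho(v_i\ne\sigma_i)^2\Big)^{1/2}.$$

Therefore $S\le D(\sigma,A)^2$. By eq. (4) and Markov's inequality,

$$\mathbb P(S\ge s\mid\eta)\le\min\{1,\ e^{-s}/P(A)\}.$$

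The variable $P(A)$ is the upper-tail p-value of $F(\eta)$, so it is stochastically no smaller than a uniform variable. The last bound is nonincreasing in $P(A)$. Thus

$$\mathbb P(S\ge s)\le\int_0^1\min\{1,e^{-s}/t\}\,dt=(1+s)e^{-s}.$$

The right side decreases continuously from 1 to 0, which gives the claim about $p$.

*Part (b).* Take $\psi=-\lambda F$. For any law $\rho$, put $\rho_i=\rho(v_i\ne\sigma_i)$. By eq. (6),

$$\mathbb E_\rho\psi+\sum_i\rho_i^2\ge-\lambda\mathcal L(f,\mathbf X)+\sum_i\big(\rho_i^2-\lambda\delta_i(f)_+\rho_i\big)\ge-\lambda\mathcal L(f,\mathbf X)-\frac{\lambda^2}4V(f).$$

Hence $\lambda\Delta(f)-\lambda^2V(f)/4\le\Gamma\psi(\sigma)-\psi(\eta)$ for all $f$. Exponentiate, and apply prop. 3 with the independence of $\sigma$ and $\eta$. □

### A.2 Proof of prop. 2

Let $H(\cdot\mid\cdot)$ denote conditional entropy. The class contains the true conditional, so almost surely

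$$\limsup_n\mathcal L(\hat q_{\text{model}},\mathbf X)/n\le H(y\mid x,z).$$

Given $(\widetilde x,z)$, the response has law $q(y\mid z)$. By Gibbs' inequality, every $f$ satisfies

$$\mathbb E[-\log f(y\mid u^\pm,z)]\ge\tfrac12H(y\mid x,z)+\tfrac12H(y\mid z).$$

Apply the uniform strong law to each null column. Almost surely,

$$\liminf_n\Delta(\hat q_{\text{model}})/n\ge\tfrac12\{H(y\mid z)-H(y\mid x,z)\},$$

which is positive under $\mathcal H_1$. If $B$ is the envelope, then

$$V(\hat q_{\text{model}})\le\sum_i\{B(x_i,y_i,z_i)+B(\widetilde x_i,y_i,z_i)\}^2=O(n)$$

almost surely. The last two displays give the claim. □

### A.3 Proof of prop. 3

*Step 1: a two-point inequality.* For $|m|<1$ and $|r|\le1$, let

$$C(m,r)=\frac{(m-r)_+^2}{2(1+m)}+\frac{(r-m)_+^2}{2(1-m)}.$$

We claim that

$$C(m,r)+C(m,-r)\le m^2+r^2.\tag{7}$$

Since $C(-m,-r)=C(m,r)$, the left side is even in each variable. So assume $m,r\ge0$. If $r\le m$, the left side equals $(m^2+r^2)/(1+m)$. If $r>m$, it equals

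$$\frac{(r-m)^2}{2(1-m)}+\frac{(r+m)^2}{2(1+m)}=\frac{m^2+r^2-2m^2r}{1-m^2}.$$

This is at most $m^2+r^2$, because $m^2+r^2\le2r$ when $m<r\le1$.

*Step 2: coupling in opposite orders.* Let $\mu$ be a law on $\{\pm1\}^n$ with full support. Let $\nu$ be a law invariant under $v\mapsto-v$. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[-1,1]$. Construct two vectors:

- For $i=1,\dots,n$, let $m_i$ be the $\mu$-conditional mean of coordinate $i$ given $\sigma_1,\dots,\sigma_{i-1}$. Set $\sigma_i=+1$ if $\omega_i\le m_i$, and $\sigma_i=-1$ otherwise.
- For $i=n,\dots,1$, let $r_i$ be the $\nu$-conditional mean of coordinate $i$ given $\eta_{i+1},\dots,\eta_n$. Set $\eta_i=+1$ if $\omega_i\le r_i$, and $\eta_i=-1$ otherwise.

Then $\sigma\sim\mu$ and $\eta\sim\nu$. The variable $m_i$ depends only on $\omega_{<i}$, and $r_i$ depends only on $\omega_{>i}$. So $m_i$, $r_i$ and $\omega_i$ are independent. By symmetry of $\nu$, $r_i$ is an odd function of $\eta_{>i}$, and therefore $r_i\overset d=-r_i$.

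Let $\mathcal G_i$ be generated by $\sigma_i$ and all $\omega_l$ with $l\ne i$. It determines $m_i$, $r_i$ and the whole vector $\sigma$. Given $\mathcal G_i$, the variable $\omega_i$ is uniform on $[-1,m_i]$ if $\sigma_i=+1$, and on $(m_i,1]$ otherwise. Thus

$$\mathbb P(\eta_i\ne\sigma_i\mid\mathcal G_i)=\begin{cases}(m_i-r_i)_+/(1+m_i)&\text{if }\sigma_i=+1,\\(r_i-m_i)_+/(1-m_i)&\text{if }\sigma_i=-1.\end{cases}$$

Given $(m_i,r_i)$, the two cases have probabilities $(1+m_i)/2$ and $(1-m_i)/2$. Apply Jensen's inequality, then the independence and symmetry of $r_i$, then eq. (7):

$$\mathbb E\big[\mathbb P(\eta_i\ne\sigma_i\mid\sigma)^2\big]\le\mathbb E\,C(m_i,r_i)=\tfrac12\mathbb E\big[C(m_i,r_i)+C(m_i,-r_i)\big]\le\tfrac12\mathbb Em_i^2+\tfrac12\mathbb Er_i^2 .$$

By Pinsker's inequality, a sign with mean $m$ has Kullback–Leibler divergence at least $m^2/2$ from a fair sign. Sum over $i$, and apply the chain rule forwards to $\mu$ and backwards to $\nu$:

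$$\sum_i\mathbb E\big[\mathbb P(\eta_i\ne\sigma_i\mid\sigma)^2\big]\le\mathrm{KL}(\mu\|P)+\mathrm{KL}(\nu\|P).\tag{8}$$

*Step 3: the functional form.* Take $\mu\propto e^{\Gamma\psi}P$ and $\nu\propto e^{-\psi}P$. The first has full support because $\Gamma\psi$ is finite. The second is symmetric because $\psi$ is even. In the definition of $\Gamma\psi(\sigma)$, choose $\rho$ to be the law of $\eta$ given $\sigma$. Eq. (8) gives

$$\big[\mathbb E_\mu\Gamma\psi-\mathrm{KL}(\mu\|P)\big]+\big[-\mathbb E_\nu\psi-\mathrm{KL}(\nu\|P)\big]\le0 .$$

The two brackets equal $\log\mathbb E_Pe^{\Gamma\psi}$ and $\log\mathbb E_Pe^{-\psi}$, which proves the first claim. For eq. (4), take $\psi=0$ on $A$ and $\psi=+\infty$ elsewhere. □

### A.4 Proof of prop. 4

Let $x$ and $y$ be independent fair signs, and let $\widetilde x=-x$. Let $\mathcal F$ contain the single model $f(y\mid x)\propto e^{xy}$. Then $\mathcal L(f,\mathbf U)$ is a constant minus $\sum_iu_iy_i$. Also $V(f)=4\,\#\{i:x_iy_i=1\}$, so $V(f)/n\to2$.

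Let $N_0,N_1,\dots$ be independent standard normal variables, with upper tail $\bar\Phi$. Put $t=\sqrt{2s}$.

For DUET, the central limit theorem gives $\sqrt{2S}\Rightarrow(N_0-|N_1|)_+$. This limit is at least $t$ with probability at least

$$\mathbb P(|N_1|\le1)\,\bar\Phi(t+1)=e^{-(1+o(1))s}.$$

With $M$ independent columns, $\sqrt{2S}\Rightarrow(N_0-\max_{1\le m\le M}N_m)_+$. This limit is at least $t$ with probability at least

$$\bar\Phi\Big(\frac{Mt}{M+1}\Big)\,\bar\Phi\Big(\frac t{M+1}\Big)^M=\exp\Big(-(1+o(1))\frac{M}{M+1}\,s\Big).\qquad\square$$

### A.5 Proof of prop. 5

*The limit of DUET.* Fix $k$, and write $\phi_i=\phi(z_i)$. Let $\lambda=\max_lg_l$ and $\Lambda=\operatorname{diag}(\lambda/g_l)$. Define

$$w_n=\frac1{\sqrt n}\sum_ix_iy_i\phi_i,\qquad\widetilde w_n=\frac1{\sqrt n}\sum_i\kappa_ix_iy_i\phi_i,\qquad\Lambda_n=\Lambda-I+\frac1n\sum_ix_i^2\phi_i\phi_i^\top .$$

Up to a common constant, $\mathcal L(f_\beta,\mathbf X)=-\langle\beta,w_n\rangle+\frac12\beta^\top\Lambda_n\beta$. The same holds on $\mathbf U^\pm$ with $\pm\widetilde w_n$ in place of $w_n$. Since $\Lambda_n\to\Lambda$, with probability tending to one,

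$$\Delta(f_\beta)=\langle\beta,w_n\rangle-\tfrac12\beta^\top\Lambda_n\beta-\tfrac12\widetilde w_n^\top\Lambda_n^{-1}\widetilde w_n .$$

By the central limit theorem, $(w_n,\widetilde w_n)\Rightarrow(w,\widetilde w)$. Here $w-\theta$ and $\widetilde w$ are standard normal, and independent of each other and of $\theta$.

Next, $V(f_\beta)=\frac4n\sum_i(x_iy_i\langle\beta,\phi_i\rangle)_+^2$. Replacing $y_i$ by $\xi_i$ changes $\sqrt{V(f_\beta)}$ by $O_P(n^{-1/2})$, uniformly over unit $\beta$. The uniform law of large numbers on the sphere and the symmetry of $\xi$ then give $V(f_\beta)/\|\beta\|^2\to2$ in probability, uniformly over $\beta\ne0$.

Maximize $\Delta(f_\beta)/\|\beta\|$ over the length of $\beta$, and apply the continuous mapping theorem:

$$\sqrt{2S}\Rightarrow T=\max_{\|e\|=1}\Big(\langle e,w\rangle-\sqrt{e^\top\Lambda e\cdot\widetilde w^\top\Lambda^{-1}\widetilde w}\Big)_+ .$$

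*A lower bound on $T$.* For any $b\in\mathbb R^k$, the arithmetic–geometric mean inequality gives

$$T^2\ge2T\|b\|-\|b\|^2\ge2\langle b,w\rangle-\lambda^{-1}b^\top\Lambda b-\lambda\,\widetilde w^\top\Lambda^{-1}\widetilde w-\|b\|^2 .$$

Choose $b_l=g_lw_l/(1+g_l)$. Then

$$T^2\ge\sum_l\Big(\frac{g_l}{1+g_l}\,w_l^2-g_l\,\widetilde w_l^2\Big).$$

Since $w_l\sim\mathcal N(0,(1+g_l)^2)$, the summands are independent, with means $g_l^2$ and variances bounded in terms of $\bar\tau$. Chebyshev's inequality proves the first bound.

*The holdout score.* Let $\Sigma_{\text{train}}$ and $\Sigma_{\text{test}}$ be the averages of $x_i^2\phi_i\phi_i^\top$ over the two parts. Both tend to $I$. We have

$$Z_\pi=\sqrt{1-\pi}\;e^\top\Sigma_{\text{test}}\theta+N,\qquad N=\frac1{\sqrt{n_{\text{test}}}}\sum_{i\in\text{test}}x_i\xi_i\langle e,\phi_i\rangle,$$

and $\mathbb EN^2=1$. Condition on the training data and any randomness used to choose $e$. Then $\theta$ is Gaussian, with covariance at most $\bar\tau I$ and mean

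$$\hat\theta=\big(\operatorname{diag}(1/\tau_l)+\pi\Sigma_{\text{train}}\big)^{-1}\frac1{\sqrt n}\sum_{i\in\text{train}}x_iy_i\phi_i .$$

So $\mathbb E\langle e,\theta-\hat\theta\rangle^2\le\bar\tau$, and $Z_\pi\le\sqrt{1-\pi}\,\|\hat\theta\|+O_P(1)$.

As $n\to\infty$, the coordinates of $\hat\theta$ converge jointly to independent centered normal variables with variances $\pi\tau_l^2/(1+\pi\tau_l)$. Applying Chebyshev's inequality to the squared norm of this limit proves the second bound.

*The difference.* Put $a=\sqrt{1+\tau_l}$ and $c=1+\pi\tau_l$. Then $\pi(1-\pi)\tau_l^2=(c-1)(a^2-c)$, and

$$(a-1)^2-\frac{(c-1)(a^2-c)}{c}=\frac{(c-a)^2}{c}.$$

Summing over $l$ gives eq. (5). □
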